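# On a Nonlinear Zero–Two Law for Order-Preserving Asymptotically Nonexpansive Mappings in $L^p$, $1\le p<\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Many convergence theorems for an asymptotically nonexpansive mapping $T$ assume that $T^nz_n-T^{n+1}z_n\to0$. For positive linear contractions, this property is governed by the zero–two law of Ornstein and Sucheston. We extend that law to nonlinear mappings. Let $T$ be an order-preserving asymptotically nonexpansive self-mapping of a sublattice of $L^p$, $1\le p<\infty$, assumed convex if $p>1$. We define numbers $\kappa_n(T)$ that equal $\|T^n-T^{n+1}\|$ in the linear case, and prove that their limit is always the value taken by some finite cyclic shift. Thus the limit is $0$ or $2$ in $L^1$, and it is $0$ or at least $\sqrt3$ in $L^2$. If the limit is $0$ and $T$ is nonexpansive, then the decay is polynomial, and it is $O(n^{-1/4})$ in $L^1$. In $\ell^\infty$ the nonlinear law fails. For order-preserving mappings on convex sublattices of $L^2$, an estimate on one pair of consecutive powers therefore guarantees the asymptotic regularity hypothesis of a Mann-type subgradient-like extragradient method.

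**Keywords:** zero–two law; asymptotically nonexpansive mapping; order-preserving mapping; uniform asymptotic regularity; hierarchical variational inequality

## 1. Introduction

Let $\mu$ be a $\sigma$-finite measure and let $\|\cdot\|$ be the norm of the real space $L^p=L^p(\mu)$. Consider a nonempty set $C\subset L^p$ and a mapping $T:C\to C$ with fixed point set $\mathrm{Fix}(T)$. Following Goebel and Kirk [1], $T$ is *asymptotically nonexpansive* if there are numbers $\theta_n\ge0$ tending to $0$ such that
$$\|T^nx-T^ny\|\le(1+\theta_n)\|x-y\|\quad\forall n\ge1,\ x,y\in C.\tag{1}$$
The nonexpansive mappings are those for which one can take $\theta_n\equiv0$.

Iterative methods for this class use $T^n$ at the $n$th step, so their analysis must compare consecutive powers. For this purpose Schu [2] assumed uniform asymptotic regularity. To solve a hierarchical variational inequality in a Hilbert space, Ceng, Yao and Shehu [3] studied the scheme
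$$\begin{cases}w_n=(1-\sigma_n)x_n+\sigma_nT_nx_n,\\ z_n=P_{C_n}(w_n),\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nT^nz_n,\end{cases}$$
where the $T_n$ are nonexpansive, $f$ is a contraction, and $C_n$ comes from a line search. Their Theorems 1 and 3 require
$$T^nz_n-T^{n+1}z_n\to0.\tag{2}$$
For bounded $\{z_n\}$, this holds if $T$ has a fixed point and is averaged, that is, a proper convex combination of the identity and a nonexpansive mapping [4]. In general, (2) involves infinitely many powers of $T$. One would like to deduce it from finitely many.

For linear operators, positivity makes this possible. By the zero–two law of Ornstein and Sucheston [5] (see also Foguel [6]), a positive linear contraction on $L^1$ satisfies
$$\text{either}\quad\|T^n-T^{n+1}\|=2\ \ \forall n\ge0,\qquad\text{or}\quad\|T^n-T^{n+1}\|\to0.\tag{3}$$
Zaharopol [7] and Katznelson and Tzafriri [8] obtained versions in other spaces; see the survey [9]. Wittmann [10] and Berend [11] found the best constant in $L^p$ for the variant in which the limit is taken before the supremum over the unit ball.

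Nonlinear order-preserving nonexpansive mappings are also common. They include the order-preserving, integral-preserving mappings of $L^1$ [12], such as monotone schemes for conservation laws. Their ergodic theory [13] and finite-dimensional dynamics [14] have been studied, but we know of no zero–two law for them. The usual linear proofs rely on the infimum of two operators or on the spectrum, and neither is directly available.

To formulate such a law, let $\kappa_n(T)$ be the infimum of all $\beta\ge0$ for which some $K\ge0$ satisfies
$$\|T^nx-T^{n+1}x\|\le\beta\|x-y\|+K\|y-Ty\|\quad\forall x,y\in C.\tag{4}$$
For a linear operator, $\kappa_n(T)=\|T^n-T^{n+1}\|$. If $T$ has a fixed point and $\kappa_n(T)\to0$, then (2) holds for every bounded sequence. Let $\sigma$ denote the cyclic shift of the coordinates of $\mathbb R^r$, and put
$$a_r=\|I-\sigma\|_{\ell^p_r\to\ell^p_r}\qquad(r\ge1).$$

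Suppose that $1\le p<\infty$, that $C$ is a sublattice, convex if $p>1$, and that $T$ is order-preserving and satisfies (1). We prove that
$$\text{either}\quad\kappa_n(T)\ge a_3\ \ \forall n\ge0,\qquad\text{or}\quad\kappa_n(T)\to0.$$
The threshold is optimal. It equals $2$ for $p=1$ and $\sqrt3$ for $p=2$. In the second case we obtain a rate, which is polynomial for nonexpansive $T$. We also show that the possible values of $\lim_n\kappa_n(T)$ are exactly $a_1,a_2,\dots$. In $\ell^\infty$, by contrast, every value in $(0,2)$ occurs.

The proof closes a long orbit into a cycle, so that it becomes an approximate fixed point of an auxiliary mapping. Order statistics and nonlinear means produce further approximate fixed points, and we test (4) on these.

Section 2 contains definitions and auxiliary estimates. The zero–two law and its refinements are proved in Section 3 and applied in Section 4. Section 5 concludes the paper.

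## 2. Preliminaries

We write $x\vee y$ and $x\wedge y$ for the pointwise maximum and minimum, and $x^+=x\vee0$. We use the following terms.

- (a) $D\subset L^p$ is a *sublattice* if it is closed under $\vee$ and $\wedge$. It need not be a linear space.
- (b) $S:D\to L^p$ is *order-preserving* if $x\le y$ implies $Sx\le Sy$.
- (c) The $i$th *order statistic* of a list $y_1,\dots,y_Q$ is its pointwise $i$th largest member.
- (d) For $1<p<\infty$ and a probability vector $\lambda$, the *$p$-mean* of the list is the pointwise minimizer of $t\mapsto\sum_k\lambda_k|t-y_k|^p$.

On $\mathbb R^Q$, the $p$-mean is nondecreasing in each variable and commutes with $y\mapsto sy+t\mathbf 1$ for $s\ge0$. Hence it is $1$-Lipschitz for the maximum norm. Every convex combination of two points is a $p$-mean of them with suitable weights.

Three classical facts will be needed.

- (F1) (see [15]) Let $1<p<\infty$ and $\hat p=\max\{p,2\}$. There is $c_p>0$ such that, in any $L^p$ space, $\|f\|,\|g\|\le R$ implies $\|\frac{f+g}2\|\le R-c_pR^{1-\hat p}\|f-g\|^{\hat p}$.
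- (F2) (Hausdorff–Young, see [16]) For $2\le s<\infty$, the $\ell^s$ norm of the Fourier coefficients of a function is at most its norm in $L^{s/(s-1)}(d\omega/2\pi)$.
- (F3) A linear combination $X$ of independent uniform signs satisfies $\mathbb P\big(X\ge\frac12(\mathbb EX^2)^{1/2}\big)\ge\frac3{32}$, by symmetry and the Paley–Zygmund inequality [16]. Two events that are increasing in the signs are nonnegatively correlated (Harris [17]).

For $T$ satisfying (1), put $\theta_0=0$ and
$$\Lambda=1+\sup_n\theta_n,\qquad\varepsilon_n=\min_{q\ge0}\Big\{\theta_q+\theta_{q+1}+\frac{q+1}n\Big\}.\tag{5}$$
Then $1/n\le\varepsilon_n\to0$, and $\varepsilon_n=1/n$ when $\theta_n\equiv0$.

**Lemma 1.** *Let $T$ satisfy (1) on a subset of a normed space.*

- *(a) $\kappa_n(T)\le\mathrm{Lip}(T^n-T^{n+1})\le2+\theta_n+\theta_{n+1}$.*
- *(b) If $\mathrm{Fix}(T)\ne\emptyset$, then $\|T^nx-T^{n+1}x\|\le\kappa_n(T)\,\mathrm{dist}(x,\mathrm{Fix}(T))$. For a linear operator on the whole space, $\kappa_n(T)=\|T^n-T^{n+1}\|$.*
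- *(c) The limit $\kappa(T):=\lim_n\kappa_n(T)$ exists, equals $\inf_n\kappa_n(T)$, and is at most $2$.*

**Proof.** For (a), use $\|T^ny-T^{n+1}y\|\le\Lambda\|y-Ty\|$. For (b), take $y\in\mathrm{Fix}(T)$ in (4), and combine this with (a) in the linear case. Part (c) follows from (a) and $\kappa_{n+k}(T)\le(1+\theta_k)\kappa_n(T)$. $\square$

**Lemma 2.** *Let $1\le p<\infty$. Then $a_1=0$, $a_r=2$ for even $r$, $a_r\to2$, and $a_r\ge a_3>0$ for all $r\ge2$. If $p=1$, then $a_3=2$. If $p=2$ and $r$ is odd, then $a_r=2\cos\frac{\pi}{2r}$.*

**Proof.** An alternating vector gives $a_r=2$ for even $r$, and $a_r^p\ge2^p(r-1)/r$ for odd $r$. For $r\ge2$, colour the $r$-cycle with at most three colours so that neighbours differ. Assign to the three colours the entries of an extremal vector for $a_3$, in a uniformly random order. The resulting vector $v$ satisfies $\mathbb E\|v-\sigma v\|^p=a_3^p\,\mathbb E\|v\|^p$, so $a_r\ge a_3$. For $p=1$, test on a coordinate vector. For $p=2$, compute the eigenvalues of $\sigma$. $\square$

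Bruck [18] showed that convex combinations of approximate fixed points of a nonexpansive mapping are again approximately fixed in uniformly convex spaces. The next lemma gives bounds of power type for other operations.

**Lemma 3.** *Let $D\subset L^p$ be a sublattice and $\eta,B>0$. Let $S:D\to L^p$ be order-preserving and $(1+\eta)$-Lipschitz. Suppose that $y_1,\dots,y_Q\in D$ satisfy $\|y_k-y_l\|\le B$ and $\|Sy_k-y_k\|\le\eta B$.*

- *(a) If $p=1$, then every order statistic $z$ of the list lies in $D$ and satisfies $\|Sz-z\|\le4Q\eta B$.*

*In (b) and (c), let $1<p<\infty$ and $\eta\le1$, and let $D$ be closed and convex. The constant $M_p$ depends only on $p$.*

- *(b) Every $p$-mean $z$ of the list lies in $D$, and $\|z-y_1\|\le2B$, $\|Sz-z\|\le M_p\eta^{1/\hat p}B$.*
- *(c) The maximum or minimum $z$ of the list satisfies $\|z-y_1\|\le QB$ and $\|Sz-z\|\le M_pQ\eta^{1/p}B$.*

**Proof.** By scaling, assume $B=1$.

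(a) The $i$th order statistic is $z=\bigvee_{|J|=i}\bigwedge_{k\in J}y_k\in D$. Put $t=i-\frac12$ and
$$E(u)=\sum_k\big[t\|(u-y_k)^+\|+(Q-t)\|(y_k-u)^+\|\big].$$
As a function of the value $v$ of $u$, the integrand has slope $Q(t-\#\{k:y_k>v\})$. This is at most $-Q/2$ below $z$ and at least $Q/2$ above $z$. Hence $E(u)\ge E(z)+\frac Q2\|u-z\|$, and $E(z)\le E(y_1)\le Q^2$. For $x,y\in D$,
$$\|(Sx-Sy)^+\|\le\|S(x\vee y)-Sy\|\le(1+\eta)\|(x-y)^+\|.$$
Therefore $E(Sz)\le(1+\eta)E(z)+Q^2\eta\le E(z)+2Q^2\eta$, which proves (a).

(b) Let $\Phi$ be the $p$-mean on $\mathbb R^Q$. For $u\in\mathbb Q^Q$, let $\Phi_u(v)$ be the minimum of $\langle\pi,v\rangle$ over the probability vectors $\pi$ with $\langle\pi,u\rangle\ge\Phi(u)$. These vectors form a nonempty polytope, so $\Phi_u(y_1,\dots,y_Q)\in D$. By linear programming duality,
$$\Phi_u(v)=\max\{s\Phi(u)+t:\ s\ge0,\ su+t\mathbf 1\le v\}\le\Phi(v),$$
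with equality at $v=u$. All these functions are $1$-Lipschitz for the maximum norm, so $\Phi=\sup_u\Phi_u$. Dominated convergence gives $z\in D$.

Put $E(u)=(\sum_k\lambda_k\|u-y_k\|^p)^{1/p}$, the norm of $(u-y_k)_k$ in $L^p(\lambda\otimes\mu)$. The point $z$ minimizes $E$, so $E(z)\le E(y_1)\le1$ and $\|z-y_1\|\le2$. Moreover,
$$E(Sz)\le(1+\eta)E(z)+\eta\le E(z)+2\eta=:R\le3.$$
Since $E(\frac{z+Sz}2)\ge R-2\eta$, (F1) yields $c_pR^{1-\hat p}\|Sz-z\|^{\hat p}\le2\eta$.

(c) We treat $z=\bigvee_ky_k$; the minimum is symmetric. Put $R=\|z-y_1\|\le Q$ and $z'=\bigvee_kSy_k$. Then $\|z-z'\|\le Q\eta$ and $Sz\ge z'\ge Sy_1$. Also $\|Sz-Sy_1\|\le R+Q\eta\le2Q$ and $\|z'-Sy_1\|\ge R-2Q\eta$. Thus
$$\|Sz-z'\|^p\le\|Sz-Sy_1\|^p-\|z'-Sy_1\|^p\le p(2Q)^{p-1}\cdot3Q\eta.\qquad\square$$

For $0\le\beta<2$, define
$$P(\beta)=\mathrm{lcm}\{r\ge1:\ a_r\le\beta\}.$$
By Lemma 2, $P(\beta)$ is finite and odd, and it equals $1$ if $\beta<a_3$. Let $\|\cdot\|_{\mathbb T}$ be the norm of $L^p(dt/2\pi)$ on the circle.

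**Lemma 4.** *Let $1<p<\infty$, $0\le\beta<2$ and $P=P(\beta)$. There is $M_0=M_0(p,\beta)$ with the following property. If $0<\delta\le1$ and $\mathrm{dist}(P\omega,2\pi\mathbb Z)\ge\delta$, then there is a function $G=\max_{j\le J}\min_{l\le4}\ell_{jl}$ on $\mathbb C$, where $J\le M_0/\delta$ and the $\ell_{jl}$ are real-linear forms of norm at most $M_0/\delta$, such that $g(t)=G(e^{it})$ satisfies*
$$\|g(\cdot+\omega)-g\|_{\mathbb T}\ge\beta\|g\|_{\mathbb T}+1.\tag{6}$$

**Proof.** Constants $M$ in this proof depend only on $p$ and $\beta$. We first find a periodic function $g_0$, with $|g_0|\le M$ and $\mathrm{Lip}(g_0)\le M/\delta$, that satisfies (6) with $2$ in place of $1$.

Fix $\delta_0\in(0,1)$ with $2\cos(\delta_0/2)>\beta$. If $\mathrm{dist}(P\omega,2\pi\mathbb Z)\le\delta_0$, then some positive integer $k\le\pi/\delta$ brings $kP\omega$ within $\delta_0$ of $\pi$ modulo $2\pi$. A fixed multiple of $\cos(kPt)$ then works.

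The remaining $\omega$ lie in a compact subset of the circle on which $P\omega\notin2\pi\mathbb Z$. For each point of that set, the operator $g\mapsto g(\cdot+\omega)-g$ has norm greater than $\beta$. If $\omega/2\pi$ is irrational, cosines show this. If it has reduced denominator $r$, then $r\nmid P$, so $a_r>\beta$, and we test on functions constant on $r$ equal arcs. By density and scaling, one Lipschitz function $g_0$ works throughout a neighbourhood of $\omega$. By compactness, finitely many such functions suffice.

The function $G_0(\rho e^{it})=\rho g_0(t)$, $\rho\ge0$, is $\Gamma$-Lipschitz with $1\le\Gamma\le M/\delta$. For $|\zeta|=1$ and real $s,s'$, put
$$H_\zeta\big(\zeta(s+is')\big)=G_0(\zeta)s+2\Gamma\min\{s,0\}-\Gamma|s'|.$$
This is a minimum of four linear forms of norm at most $4\Gamma$. It satisfies $H_\zeta\le G_0$, with equality at $\zeta$. Let $G$ be the maximum of the $H_\zeta$ over a $\frac1{20\Gamma}$-net of the unit circle with at most $M/\delta$ points. Then $|g-g_0|\le\frac14$, and (6) follows. $\square$

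## 3. Main Results

Except in Theorem 4 and Remark 1, the following conditions are in force.

- (i) $1\le p<\infty$, and $C\subset L^p$ is a nonempty sublattice, convex if $p>1$.
- (ii) $T:C\to C$ is order-preserving and satisfies (1).

We may take $C$ closed. Indeed, the continuous extension of $T$ to $\overline C$ retains (1) and (4). It also preserves order: if $x_k\to x$, $y_k\to y$ and $x\le y$, then $x_k\wedge y_k\to x$.

In Lemmas 5–7 we assume, for some $m\ge0$, $\beta\in[0,2)$ and $K\ge0$, that
$$\|T^mx-T^{m+1}x\|\le\beta\|x-y\|+K\|y-Ty\|\quad\forall x,y\in C.\tag{7}$$
We put $P=P(\beta)$. The letter $M$ denotes constants that depend only on $p,\Lambda,m,\beta,K$.

Fix $n$ with $\varepsilon:=\varepsilon_n\le1$, and let $q$ attain the minimum in (5). Fix an orbit $x_j=T^jx$ with $\mathrm{diam}\{x_0,\dots,x_{n+1}\}\le1$. Give $(L^p)^{n+1}$ the norm $\big(\frac1{n+1}\sum_j\|z_j\|^p\big)^{1/p}$. This is again an $L^p$ space, and $T$ acts coordinatewise on $\mathcal C=C^{n+1}$.

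Let $(Uz)_j=z_{j+1}$, with indices modulo $n+1$. The isometry $U$ commutes with $T$ and with all pointwise operations. Define
$$\xi=(x_0,\dots,x_n),\qquad V=U^{-1}T,\qquad\Delta(z)=\max\{\|V^qz-z\|,\|V^{q+1}z-z\|\}.$$
Both $V^q$ and $V^{q+1}$ are order-preserving and $(1+\varepsilon)$-Lipschitz on $\mathcal C$. Lemma 3 will be applied to these two mappings.

**Lemma 5.** *For all $k\in\mathbb Z$, we have $\|U^k\xi-\xi\|\le1$ and $\Delta(U^k\xi)\le\Lambda\varepsilon^{1/p}$. For all $z,c\in\mathcal C$,*
$$\|z-Uz\|\le\beta\|z-c\|+K\|c-Uc\|+M\big(\Delta(z)+\Delta(c)\big).\tag{8}$$

**Proof.** The first bound is immediate. Let $r\in\{q,q+1\}$, so that $r\le\varepsilon n$. The vectors $T^r\xi$ and $U^r\xi$ differ in at most $r$ coordinates. Each difference has the form $T^ix_{n+1}-T^ix_0$ and has norm at most $\Lambda$. Since $\Delta\circ U=\Delta$, the second bound follows.

Next, $\|Vz-z\|\le\|Vz-V^{q+1}z\|+\Delta(z)\le(\Lambda+1)\Delta(z)$. Hence
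$$\|T^kz-U^kz\|=\|V^kz-z\|\le k\Lambda(\Lambda+1)\Delta(z)\qquad(k\ge0).$$
By Minkowski's inequality, (7) holds on $\mathcal C$. Apply it to $z$ and $c$, and replace the powers of $T$ by those of $U$ to obtain (8). $\square$

**Lemma 6.** *If $p=1$, then $\|\xi-U\xi\|\le M\varepsilon^{1/4}$.*

**Proof.** As in level-set formulations of conservation laws (see [19]), we add a variable $v\in\mathbb R$ with Lebesgue measure and put $b_k=\mathbf 1_{\{U^k\xi>v\}}$. Norms of functions that depend on $v$ are taken in $L^1$ of the product space. Thus $Ub_k=b_{k+1}$ and $\|b_k-b_l\|=\|U^k\xi-U^l\xi\|$. Let $L=\lceil\varepsilon^{-1/2}\rceil+1$ and $Q=2L+4$.

**Step 1.** We construct test points. Given signs $s_1,\dots,s_L\in\{-1,1\}$, put
$$W_j=\sum_{k=1}^Ls_kb_{k+j},\qquad\Psi=2\sum_{k=0}^{L+1}b_k,\qquad\Psi'=\Psi+W_0-W_1,\qquad\Psi''=\Psi+W_0-W_{-1}.$$
Each of $\Psi,\Psi',\Psi''$ is a combination of $b_0,\dots,b_{L+1}$ with nonnegative integer coefficients of sum $Q$. It therefore counts the members exceeding $v$ in a list of $Q$ points taken, with repetitions, from $\xi,\dots,U^{L+1}\xi$. Let $c_i,c_i',c_i''$ be the $i$th order statistics of these three lists, and set
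$$z_i=c_i\vee(c_i'\wedge c_i''),\qquad w=\big(\min\{W_0-W_1,\,W_0-W_{-1}\}\big)^+.$$
Then
$$c_i>v\iff\Psi\ge i,\qquad z_i>v\iff\Psi+w\ge i.\tag{9}$$

All these points lie between the minimum and the maximum of $\xi,\dots,U^{L+1}\xi$, so their mutual distances are at most $Q$. Apply Lemma 3(a) with $\eta=\Lambda\varepsilon$ and $B=1$ to the three lists. Then apply it to the two pairs that define $z_i$, with $B=4Q$ and $B=32Q$. This gives $\Delta(c_i),\Delta(z_i)\le256Q\Lambda\varepsilon$.

**Step 2.** We show that $\|w\|\le M$ for every choice of signs. Sum (8) over the pairs $(z_i,c_i)$, $1\le i\le Q$. By (9) and Fubini's theorem,
$$\|(\Psi+w)-U(\Psi+w)\|\le\beta\|w\|+K\|\Psi-U\Psi\|+MQ^2\varepsilon.$$
Here $\|\Psi-U\Psi\|=2\|b_0-b_{L+2}\|\le2$ and $Q^2\varepsilon\le M$. Also $\|w\|\le\|W_0-W_1\|<\infty$.

Now $w>0$ forces $W_0>W_1$, whereas $Uw>0$ forces $W_1>W_0$. So $w$ and $Uw$ have disjoint supports, and $\|w-Uw\|=2\|w\|$. It follows that $(2-\beta)\|w\|\le M$.

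**Step 3.** We bound $w$ from below for independent uniform signs. Fix a point of the product space and put $N=\sum_{k=1}^{L-1}|b_k-b_{k+1}|\le L$. The sums
$$W_0-W_{\pm1}=\sum_{k=1}^Ls_k(b_k-b_{k\pm1})$$
both have variance at least $N$. Since $b_k\in\{0,1\}$, both are nondecreasing functions of the signs $(2b_k-1)s_k$. By (F3), they are simultaneously at least $\sqrt N/2$ with probability at least $(3/32)^2$. Hence
$$\mathbb Ew\ge\frac{\sqrt N}{250}\ge\frac N{250\sqrt L}.$$
Integration and Step 2 give $\frac{L-1}{250\sqrt L}\|\xi-U\xi\|\le\mathbb E\|w\|\le M$. The assertion follows. $\square$

For $p>1$ we use the substitution $Z\mapsto|Z|\,g(\arg Z)$, which is familiar from the proof that positive operators have cyclic peripheral spectrum under growth conditions [20].

**Lemma 7.** *If $1<p<\infty$, then $\|\xi-U^P\xi\|\le M\varepsilon^\gamma$, where $\gamma>0$ depends only on $p$.*

**Proof.** Let $L\ge\max\{3,P\}$ be an integer and $p'=p/(p-1)$. Call $z\in\mathcal C$ *tame* if
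$$\|z-\xi\|\le ML^\alpha\quad\text{and}\quad\Delta(z)\le ML^\alpha\varepsilon^{1/\alpha},$$
where $\alpha\ge1$ depends only on $p$. The points $U^k\xi$ are tame by Lemma 5. Apply Lemma 3 with $\eta=\varepsilon^{1/\alpha}$ and $B=2ML^\alpha$. It shows that, after $M$ and $\alpha$ are enlarged, tameness is preserved by $p$-means of any number of points, and by maxima and minima of at most $ML^{4p'}$ points.

We use only seven successive rounds of these operations. Thus one exponent $\alpha$, independent of $L$, serves throughout. We take $L=\lfloor\varepsilon^{-1/(\alpha(\alpha+4))}\rfloor$, so that every tame point below satisfies
$$\Delta(z)\le ML^{-4}.\tag{10}$$
If this $L$ is less than $\max\{3,P\}$, then $\varepsilon$ is bounded below and the lemma is trivial.

**Step 1.** We construct almost invariant envelopes. Let $c_0$ be the $p$-mean of $\xi,U\xi,\dots,U^n\xi$ with equal weights. It is tame and $Uc_0=c_0$. Put $u_k=U^k\xi-c_0$. The minimizing property of $c_0$ gives $\|u_k\|\le1$. With $N=\lceil L^{4p'}\rceil$, define
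$$h_1=\max_{|k|\le N}\Big(1-\frac{|k|}N\Big)u_k,\qquad h_2=\min_{|k|\le N}\Big(1-\frac{|k|}N\Big)u_k,\qquad h=h_1-h_2.$$
The points $c_0+h_1$ and $c_0+h_2$ are tame, and $h_2\le0\le h_1$. The function $Y=\max_{0\le k<2L}|u_k|$ satisfies $Y\le2h$ and $\|Y\|\le2L$. Since $|Uh_j-h_j|\le N^{-1}\max_{|k|\le N}|u_k|$, we have
$$\|Uh_j-h_j\|\le(2N+1)^{1/p}/N\le3L^{-4}\qquad(j=1,2).\tag{11}$$

**Step 2.** We approximate linear means by $p$-means. Put $\tau=L^{-3}$ and $c_1=c_0+\frac14(h_1+h_2)$. For a probability vector $\lambda=(\lambda_k)_{0\le k<2L}$, let $y_\lambda$ be the $p$-mean of the point $c_0+\frac12h_1$, with weight $\frac12$, and the points $c_0+\frac12(h_2+\tau u_k)$, with weights $\frac12\lambda_k$. These points are midpoints of tame points, so $y_\lambda$ is tame. We claim that, pointwise,
$$\Big|y_\lambda-c_1-\frac\tau4\sum_k\lambda_ku_k\Big|\le M\tau^2Y.\tag{12}$$

This is clear where $h=0$. Elsewhere, write $y_\lambda=c_1+\frac h4t$ and $v_k=2\tau u_k/h$. Then $t$ is the $p$-mean of the numbers $1$ and $-1+v_k$. It vanishes when all $v_k$ do, so
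$$|t|\le v^*:=\max_k|v_k|\le4\tau\le\tfrac14.$$
The equation for $t$ is $\sum_k\lambda_k(1+t-v_k)^{p-1}=(1-t)^{p-1}$. Taylor's formula gives $|t-\frac12\sum_k\lambda_kv_k|\le M(v^*)^2$. As $h(v^*)^2\le8\tau^2Y$, (12) follows.

**Step 3.** Put $d=U^P\xi-\xi$ and $Z_\omega=\sum_{k=0}^{L-1}e^{-ik\omega}U^kd$. We show that, for $1/L\le\delta\le1$,
$$\|Z_\omega\|\le M/\delta\quad\text{whenever }\mathrm{dist}(P\omega,2\pi\mathbb Z)\ge\delta.\tag{13}$$

Take $G=\max_j\min_l\ell_{jl}$ from Lemma 4 and let $\Gamma=M_0/\delta$. Fix $t\in\mathbb R$ and put $Z=e^{it}Z_\omega$. This is a combination of $u_0,\dots,u_{2L-1}$ whose coefficients have sum $0$ and modulus at most $2$. Therefore, with $\bar u=\frac1{2L}\sum_{k<2L}u_k$, there are probability vectors $\lambda^{jl}$ such that
$$\bar u+\frac{\ell_{jl}(Z)}{4L\Gamma}=\sum_k\lambda^{jl}_ku_k.$$
Let $z=\max_j\min_ly_{\lambda^{jl}}$, and let $c=y_\lambda$ for the uniform vector $\lambda$. Both points are tame.

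Put $c_2=c_1+\frac\tau4\bar u$ and $\rho=L^{-4}/(16\Gamma)$. From (11), (12) and $\|\bar u-U\bar u\|\le\frac1{2L}$, we obtain
$$\|c-c_2\|+\|z-c_2-\rho G(Z)\|+\|c_2-Uc_2\|\le ML^{-4}.$$
Insert this and (10) into (8), and divide by $\rho$:
$$\|G(Z)-G(UZ)\|\le\beta\|G(Z)\|+M\Gamma.$$
The function $G$ is $\Gamma$-Lipschitz, and $\|UZ-e^{i\omega}Z\|\le2\|d\|\le2$. So the same inequality holds with $e^{i\omega}Z$ in place of $UZ$. Now take the $L^p$ norm in $t$. By Fubini's theorem and the positive homogeneity of $G$,
$$\|g(\cdot+\omega)-g\|_{\mathbb T}\|Z_\omega\|\le\beta\|g\|_{\mathbb T}\|Z_\omega\|+M\Gamma.$$
Together with (6), this proves (13).

**Step 4.** We estimate $d$. Fix a smooth function $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\chi(\omega)=\sum_l\hat\chi_le^{-il\omega}$ be the periodic function equal to $\chi_0(\omega/\delta)$ on $[-\pi,\pi]$. Then $\hat\chi_l=\delta\varphi(\delta l)$ for a fixed Schwartz function $\varphi$, so $\sum_l|\hat\chi_{l+1}-\hat\chi_l|\le M\delta$.

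Set $d_k=U^kd$ for $0\le k<L$ and $d_k=0$ otherwise. Then
$$(1-\chi(P\omega))Z_\omega=\sum_kf_ke^{-ik\omega},\qquad f_k=d_k-\sum_l\hat\chi_ld_{k-Pl}.$$
The sum of $d_{k-Pl}$ over any interval of values of $l$ telescopes and has norm at most $1$. Summation by parts gives $\|f_k-d_k\|\le M\delta$.

Let $s=\max\{p,p'\}$, so that $s/(s-1)\le p\le s$. Hölder's inequality and (F2) give, pointwise,
$$\frac1L\sum_{k=0}^{L-1}|f_k|^p\le L^{-p/s}\int_{-\pi}^{\pi}\big|(1-\chi(P\omega))Z_\omega\big|^p\,\frac{d\omega}{2\pi}.$$
Integrate and use (13). Some $k\in\{0,\dots,L-1\}$ then satisfies $\|f_k\|\le ML^{-1/s}/\delta$. Hence $\|d\|\le M\delta+ML^{-1/s}/\delta$. The choice $\delta=L^{-1/(2s)}$ completes the proof. $\square$

From now on, $\gamma=\frac14$ if $p=1$, and $\gamma$ is the exponent of Lemma 7 if $p>1$.

**Theorem 1.** *Assume (i), (ii) and (7) with $\beta<2$, and let $P=P(\beta)$. There is a constant $M$, depending only on $p,\Lambda,m,\beta,K$, such that*
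$$\|T^nx-T^{n+P}x\|\le M\varepsilon_n^\gamma\,\mathrm{diam}\{x,Tx,\dots,T^{n+1}x\}\quad\forall x\in C,\ n\ge1.$$

**Proof.** If the diameter is $0$, then $x$ is fixed. Otherwise, multiply $\mu$ by a constant so that the diameter is $1$. This changes no hypothesis. If $\varepsilon_n>\frac1{2P}$, the bound $\|x_n-x_{n+P}\|\le P\Lambda$ suffices.

If $\varepsilon_n\le\frac1{2P}$, then $n\ge2P$. Since $\|x_n-x_{n+P}\|\le\Lambda\|x_j-x_{j+P}\|$ for $0\le j\le n-P$, we have $\|x_n-x_{n+P}\|\le2\Lambda\|\xi-U^P\xi\|$. Apply Lemma 6 if $p=1$, in which case $P=1$, and Lemma 7 if $p>1$. $\square$

**Theorem 2 (zero–two law).** *Under (i) and (ii), exactly one of the following holds.*

- *(a) $\kappa_n(T)\ge a_3$ for all $n\ge0$.*
- *(b) $\kappa_n(T)=O(\varepsilon_n^\gamma)$, and so $\kappa_n(T)\to0$.*

*In particular, an order-preserving nonexpansive self-mapping of a sublattice of $L^1$ satisfies either $\kappa_n(T)=2$ for all $n$, or $\kappa_n(T)=O(n^{-1/4})$.*

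**Proof.** If (a) fails, then (7) holds with some $\beta<a_3$, so $P=1$. For all $x,y\in C$,
$$\mathrm{diam}\{x,\dots,T^{n+1}x\}\le2\Lambda\|x-y\|+(n+1)\Lambda\|y-Ty\|.$$
Theorem 1 therefore gives $\kappa_n(T)\le2\Lambda M\varepsilon_n^\gamma$. The last assertion follows from Lemmas 1(a) and 2. $\square$

**Theorem 3.** *Under (i) and (ii), $\kappa(T)\in\{a_r:r\ge1\}$. Each value $a_r$ is attained by the cyclic shift of $\ell^p_r$. For $p=2$, the possible values are $2$ and the numbers $2\cos\frac\pi{2r}$ with $r$ odd.*

**Proof.** The last two assertions follow from Lemmas 1(b) and 2. For the first, Theorem 2 allows us to assume $p>1$ and $a_3\le\kappa(T)<2$. Let $a$ be the largest $a_r$ not exceeding $\kappa(T)$. Choose $\beta\in(\kappa(T),2)$ so that no $a_r$ lies in $(a,\beta]$. Then (7) holds for some $m$ and $K$. Put $P=P(\beta)$, and suppose for contradiction that $a<a'<\kappa(T)$.

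**Step 1.** We choose orbits. For every large $n$, there are $x,y\in C$ with
$$\|T^nx-T^{n+1}x\|>a'\|x-y\|+n^2\|y-Ty\|.$$
The left side is at most $2\Lambda\|x-y\|+\Lambda\|y-Ty\|$, so $x\ne y$. Rescale $\mu$ so that $\|x-y\|=R:=\frac1{3\Lambda}$. Then $\|y-Ty\|=O(n^{-2})$, and hence
$$\|x_j-y\|\le(1+\theta_j)R+O(1/n)\quad(j\le n+1),\qquad\|x_j-x_{j+1}\|\ge\frac{a'R}{1+\theta_{n-j}}\quad(j\le n).$$
For large $n$ the orbit segment has diameter at most $1$, so Lemmas 5 and 7 apply. With $\mathbf y=(y,\dots,y)$, we obtain, as $n\to\infty$,
$$\|\xi-\mathbf y\|\le R+o(1),\qquad\|\xi-U\xi\|\ge a'R-o(1),\qquad\|\xi-U^P\xi\|\to0.\tag{14}$$

**Step 2.** We pass to a limit measure. Put $c=\frac1P\sum_{k=0}^{P-1}U^k\xi$ and $\mathbf u=(U^k\xi-c)_{0\le k<P}$. The function $\mathbf u$ takes values in $E=\{u\in\mathbb R^P:\sum_ku_k=0\}$. Write $|\cdot|$ for the $\ell^p$ norm on $\mathbb R^P$, and let $(\sigma u)_k=u_{k+1}$. By (14), $c-Uc\to0$ and $U\mathbf u-\sigma\mathbf u\to0$ in $L^p$.

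Push the measure with density $|\mathbf u|^p$ forward to the unit sphere of $E$ by $\mathbf u/|\mathbf u|$. These measures have bounded mass, so a subsequence converges weakly to a measure $\nu$. For every Lipschitz, positively homogeneous function $G$ on $E$, we have $\|G(\mathbf u)\|\to\|G\|_{L^p(\nu)}$. Since $\|G(U\mathbf u)\|=\|G(\mathbf u)\|$, the measure $\nu$ is $\sigma$-invariant.

**Step 3.** We show that
$$\|G-G\circ\sigma\|_{L^p(\nu)}\le\beta\|G\|_{L^p(\nu)}\quad\forall G\in L^p(\nu).\tag{15}$$
First let $G$ belong to the vector lattice generated by the linear forms on $E$. For small $|\rho|$, the point $z=c+\rho G(\mathbf u)$ is obtained from $\xi,\dots,U^{P-1}\xi$ by finitely many convex combinations, maxima and minima, in a way independent of $n$. Indeed, this is true for linear $G$, and the property passes to scalar multiples, sums and absolute values.

Lemma 3 gives $\Delta(z),\Delta(c)\to0$, so (8) yields (15) for this $G$. By the lattice form of the Stone–Weierstrass theorem, such functions are dense in the continuous functions on the sphere. Hence (15) holds in general.

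**Step 4.** Suppose that the vectors of least period $r$ form a set of positive $\nu$-measure. Divide this set into $r$ Borel pieces permuted cyclically by $\sigma$, according to which shift is lexicographically largest. Testing (15) on functions that are constant on the pieces and vanish elsewhere gives $a_r\le\beta$. Thus $a_r\le a$.

Consequently, $|u-\sigma u|\le a\min_t|u-t\mathbf 1|$ for $\nu$-almost every $u$. Together with (14), this gives
$$P(a'R)^p\le\int|u-\sigma u|^p\,d\nu\le a^p\int\min_t|u-t\mathbf 1|^p\,d\nu\le a^p\limsup_n\sum_{k=0}^{P-1}\|U^k\xi-\mathbf y\|^p\le P(aR)^p.$$
This contradicts $a<a'$. Therefore $\kappa(T)=a$. $\square$

Positive linear contractions of $\ell^\infty$ satisfy (3), by duality. Nonlinear mappings behave differently.

**Theorem 4.** *For every $\lambda\in(0,1)$, there is an order-preserving nonexpansive mapping $T$ of $\ell^\infty(\mathbb Z)$ into itself with $\kappa(T)=2(1-\lambda)$.*

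**Proof.** Let $\mathcal A$ be the set of bounded sequences $b$ such that
$$b_k\le b_{k+1}\quad\text{and}\quad(1+\lambda)b_k\le b_{k+1}+\lambda b_{k-1}\qquad\forall k\in\mathbb Z.$$
It contains the constants. It is stable under the shift $S$, the addition of constants, and bounded pointwise suprema. Let $Rx$ be the largest element of $\mathcal A$ below $x$. The mapping $R$ preserves order and commutes with the addition of constants, so it is nonexpansive. Put $T=SR$. Then $T^nx=S^nRx$ for $n\ge1$.

Each increment of a sequence in $\mathcal A$ is at least $\lambda$ times the preceding one. Hence, for $n\ge1$,
$$\frac{1-\lambda^n}{1-\lambda}\,\|T^nx-T^{n+1}x\|\le\|Tx-T^{n+1}x\|\le2\|x-y\|+n\|y-Ty\|.$$
This proves $\kappa(T)\le2(1-\lambda)$. For the reverse inequality, take $b_k=1-\lambda^{\max\{k,0\}}$. This sequence lies in $\mathcal A$, at distance $\frac12$ from the constant fixed point $\frac12$, and $\|T^nb-T^{n+1}b\|=1-\lambda$. $\square$

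**Remark 1.** The relation to earlier work and the role of the hypotheses are as follows.

- (i) Theorem 2 contains the linear law (3) of [5,6]. Its threshold $a_3$ is the constant of Wittmann and Berend [10,11], so nothing is lost in the threshold by passing to nonlinear mappings.
- (ii) Order preservation cannot be dropped. A rotation of the Euclidean plane through the angle $\omega$ has $\kappa(T)=|1-e^{i\omega}|$.
- (iii) Convexity cannot be dropped when $p>1$. The cyclic shift of the sublattice $\{0,1\}^3$ has $\kappa(T)=2^{1/p}$. The vector $(1,-t,-t)$, for small $t>0$, shows that $2^{1/p}<a_3$.
- (iv) One cannot replace $\kappa_n(T)$ by $\mathrm{Lip}(T^n-T^{n+1})$ in the conclusion. For $Tx=\max\{x/2,x-1\}$ on $[0,\infty)$, this Lipschitz constant is $\frac12$ for every $n$.
- (v) We do not claim that $\gamma$ is optimal. The operator $\frac12(I+S)$ on $\ell^p(\mathbb Z)$, with $S$ the shift, shows that no exponent above $\frac12$ is possible.

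## 4. Applications

We first return to the method of [3]. Its feasible set is a convex sublattice of $L^2$ when it is given by pointwise bounds, as in obstacle problems.

**Corollary 1.** *In the setting of [3, Section 3], let $H=L^2(\mu)$, let $C$ be a closed convex sublattice, and let $T$ be order-preserving. Suppose that $\kappa_m(T)<\sqrt3$ for one $m\ge0$; it suffices that $\mathrm{Lip}(T^m-T^{m+1})<\sqrt3$. Then the iterates of Algorithms 3 and 4 of [3] satisfy*
$$\|T^nz_n-T^{n+1}z_n\|=O(\varepsilon_n^\gamma).$$
*Thus hypothesis (2) of Theorems 1 and 3 of [3] holds automatically.*

**Proof.** Step 1 in the proofs of those theorems shows, without using (2), that $\{z_n\}$ is bounded. The setting includes $\mathrm{Fix}(T)\ne\emptyset$. Apply Theorem 2 and Lemma 1. $\square$

The law also characterizes linear convergence of the Picard iteration.

**Corollary 2.** *Assume (i), (ii) and $F=\mathrm{Fix}(T)\ne\emptyset$. The following are equivalent.*

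- *(a) There are $M_1>0$ and $\lambda\in(0,1)$ such that $\mathrm{dist}(T^nx,F)\le M_1\lambda^n\mathrm{dist}(x,F)$ for all $x\in C$ and $n\ge0$.*
- *(b) $\kappa_m(T)<a_3$ for some $m$, and there is $M_2>0$ such that $\mathrm{dist}(x,F)\le M_2\|x-Tx\|$ for all $x\in C$.*

**Proof.** Under (b), Lemma 1 gives $\mathrm{dist}(T^nx,F)\le M_2\kappa_n(T)\,\mathrm{dist}(x,F)$. By Theorem 2, the factor is at most $\frac12$ for some $n\ge1$. Iterating this bound and using (1) gives (a).

Under (a), choose $n\ge1$ with $M_1\lambda^n\le\frac12$. Then $\mathrm{dist}(x,F)\le2\|x-T^nx\|\le2n\Lambda\|x-Tx\|$. Consequently,
$$\|T^kx-T^{k+1}x\|\le(1+\Lambda)M_1\lambda^k\big(\|x-y\|+2n\Lambda\|y-Ty\|\big),$$
so $\kappa_k(T)\to0$. $\square$

Finally, we illustrate the $L^1$ law with a nonlinear transport scheme. Fix $0<\eta\le\frac12$. Let $f_i:\mathbb R\to\mathbb R$, $i\in\mathbb Z$, be arbitrary functions with $f_i(0)=0$ whose difference quotients lie in $[\eta,1-\eta]$. On $\ell^1(\mathbb Z)$, define
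$$(Tx)_i=f_{i-1}(x_{i-1})+x_{i-2}-f_{i-2}(x_{i-2}).$$
Let $S$ be the right shift. For all $x,y$, there are column-stochastic matrices $A,A'\ge\eta(S+S^2)$, depending on $x$ and $y$, such that
$$Tx-Ty=A(x-y),\qquad T^2x-T^2y=A'A(x-y).$$
Hence $T$ is order-preserving and nonexpansive. Both $A$ and $A'A$ dominate $\eta^2S^2$, so (7) holds with $m=K=1$ and $\beta=2-2\eta^2$. Since $T0=0$, Theorem 1 yields
$$\|T^nx-T^{n+1}x\|_1\le Mn^{-1/4}\|x\|_1,$$
where $M$ depends only on $\eta$.

No power $T^k$, $k\ge1$, is averaged, because the unit vector $e_0$ satisfies $\|T^ke_0-e_0\|_1=2$. The estimates of [4] for averaged mappings therefore do not apply to this scheme.

## 5. Conclusions

We have proved a zero–two law for order-preserving asymptotically nonexpansive mappings on sublattices of $L^1$ and on convex sublattices of $L^p$, $1<p<\infty$. The threshold is optimal, all possible limits are determined, and the law fails in $\ell^\infty$. For such mappings with a fixed point, one inequality between two consecutive powers guarantees uniform asymptotic regularity on bounded sets, with a rate.

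The best exponent remains open. For nonexpansive mappings in $L^1$, it lies between $\frac14$ and $\frac12$. It also remains to determine which other Banach lattices admit a nonlinear law of this kind.
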